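\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Ex}{\mathop{\mathbf{E}}}
\renewcommand{\Pr}{\mathop{\mathbf{Pr}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\Walk}{\mathrm{Walk}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hb}{\mathsf{h}}

\title{A Tight Time-Space Tradeoff for\\ Unrestricted Boolean Branching Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
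Raz's time-space lower bound for parity learning was extended to constantly many passes by Lyu, Tal, Wu and Yang [FOCS'23], and recently to any number of passes. These results require every pass to follow one fixed order. For algorithms that choose freely which bit to read next, the best lower bound for an explicit decision problem has been $T=\Omega\big(n\sqrt{\log(n/S)/\log\log(n/S)}\big)$, due to Beame, Saks, Sun and Vee [FOCS'00, JACM'03].

We prove $T=\Omega(n\log(n/S))$. The bound holds for one bit of the inverse in $\F_{2^n}$, even for randomized programs with exponentially small advantage. We also construct a polynomial-time function for which the bound is the right answer: at every space bound from $C\log n$ to $n/2$, its optimal time is $\Theta(n\log(n/S))$. To our knowledge, this is the first tight superlinear tradeoff for a Boolean decision problem on unrestricted branching programs.

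For nondeterministic programs, we prove $T\ge n\log^{\Omega(1)}(n/S)$.
\end{abstract}

\section{Introduction}

Memory-bounded learning has produced some of the strongest known time-space lower bounds. Raz \cite{Raz16} showed that learning an $n$-bit parity from a stream takes quadratic memory or exponentially many samples. Garg, Raz and Tal \cite{GRT19} obtained a bound for learners that see the stream twice. Lyu, Tal, Wu and Yang \cite{LTWY23} proved the quadratic bound for every constant number of passes and asked what happens with many more. Zhang \cite{Zha27} answered this by showing that $q$ passes need $\Theta(n+n^2/q)$ bits.

Each of these steps gives the algorithm more access to its input, but the order of access always stays fixed. A program running on a random-access machine has no such restriction. The corresponding non-uniform model is the unrestricted \emph{branching program}, which may read any input bit at any time, depending on what it has seen. Throughout, $n$ is the input length, $T$ the time and $S$ the space.

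For functions with long outputs, the method of Borodin and Cook \cite{BC82} gives strong tradeoffs in this model. Decision problems have been much harder. Beame, Jayram and Saks \cite{BJS01} proved the first bound of the form $T\ge(1+\varepsilon)n$, and Ajtai \cite{Ajt05} proved the first superlinear one. Beame, Saks, Sun and Vee \cite{BSSV03} improved Ajtai's bound to
\begin{equation}\label{eq:bssv}
T=\Omega\left(n\sqrt{\frac{\log(n/S)}{\log\log(n/S)}}\right)
\end{equation}
and extended it to randomized programs with small error. We know of no later improvement in the literature.\footnote{The preprint arXiv:cs/0608085 announces a quadratic tradeoff. Later accounts, such as \cite{Raz16}, continue to give \eqref{eq:bssv} as the state of the art, and we follow them.}

Better bounds were known in two settings. For \emph{oblivious} programs, whose order of reads does not depend on the input, Alon and Maass \cite{AM88} proved bounds of order $n\log n$, and Babai, Nisan and Szegedy \cite{BNS92} reached $n\log^2 n$. For adaptive programs over \emph{large alphabets}, bounds of these two orders appear in \cite{BJS01,BSSV03} and \cite{BV02}. The difficult case is adaptivity together with single-bit variables.

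\subsection{Our Results}

Identify $\{0,1\}^n$ with the field $\F_{2^n}$ using any basis, and let
\[
\Inv(z)=(-1)^{\Tr(z^{-1})},\qquad\text{where } 0^{-1}=0 .
\]
This is one bit of the solution $w$ of $zw=1$, a system of $n$ linear equations over $\F_2$.

\begin{theorem}[Informal version of Corollary~\ref{cor:inv}]\label{thm:intro-inv}
Any randomized branching program for $\Inv$ with space $S$ needs time $\Omega(n\log(n/S))$. Otherwise, it is correct on a uniform input with probability at most $\frac12+2^{-S}$.
\end{theorem}

The overhead $T/n$ here exceeds the square of the overhead in \eqref{eq:bssv}. Our second result gives a function whose entire tradeoff curve is determined up to constant factors.

\begin{theorem}[Informal version of Theorem~\ref{thm:tight}]\label{thm:intro-tight}
There are a polynomial-time Boolean function and a constant $C$ with the following property. For every $S$ with $C\log n\le S\le n/2$, the least time in which a space-$S$ branching program computes the function is $\Theta(n\log(n/S))$. This holds for deterministic programs and for bounded-error randomized programs.
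\end{theorem}

The proof also gives a time hierarchy with an exponential gap in space (Corollary~\ref{cor:hierarchy}). For each $k$ from a large constant up to $\Omega(\log n)$, some explicit function is computable in time $O(kn)$ and space $O(\log n)$, but needs space $n2^{-O(k)}$ if the time is cut by a constant factor.

\paragraph*{A general criterion.} Both theorems follow from one inequality, Theorem~\ref{thm:main}. It bounds the correlation between any function $F$ and a fast, small program by a fourth-order Gowers norm of $F$, taken along \emph{sparse} random directions.

\paragraph*{Nondeterministic programs.} The bound \eqref{eq:bssv} does not cover nondeterminism. Even for programs whose consistent paths read each variable once, exponential size lower bounds long required an alphabet of size at least three \cite{CEMP16}. The Boolean read-once case was settled only recently \cite{Pot,RO26}. Our last result allows the average number of reads per variable to grow as a power of $\log n$.

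\begin{theorem}[Informal version of Theorem~\ref{thm:nondet}]\label{thm:intro-nondet}
There is a constant $c>0$ such that, once $n/S$ is large enough, every nondeterministic branching program for $\Inv$ with space $S$ needs time at least $n\log^{c}(n/S)$.
\end{theorem}

\section{Technical Overview}

\subsection{Recap of the Two-Player Argument}

The following outline is common to \cite{BJS01,Ajt05,BSSV03}. Cut a computation of length $kn$ into $r$ \emph{windows}, and fix the vertices at which they begin and end. There are $2^{rS}$ choices. Each window now performs a separate test on the input.

Deal the windows at random to Alice and Bob. An average variable is read at most $k$ times, so each player leaves unread about a $\gamma=2^{-k}$ fraction of the variables. If the program is oblivious, the two unread sets are fixed, and a two-party communication bound finishes the proof.

\paragraph*{The cost of adaptivity.} In general the unread sets depend on the input. Restricting to inputs on which $u$ given variables are unread leaves a set of density about $\gamma^{u}=2^{-ku}$. Those variables hold only $u$ bits, so they cannot supply enough cancellation to pay for the restriction. Over a large alphabet they can. Over bits, earlier proofs use carefully unbalanced divisions of the windows, which lead to \eqref{eq:bssv}.

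\subsection{New Ingredient: Positions as Inputs}

A Boolean variable holds one bit, but its \emph{position} holds many. We write the input as a random base point with some positions flipped, and treat the flipped positions as the players' inputs. A set of $u$ positions carries about $u\log(n/u)$ bits, while the requirement that all of them be unread costs about $ku$ bits. The first quantity wins when $k\ll\log(n/u)$.

It remains to check that the positions are unread. Alice can find her unread set without knowing the flips inside it. But testing membership requires seeing those flips, and then she sees the whole input. The way out is that membership can be tested one position at a time. We divide Alice's flips into two groups and replace her by two players, each of whom tests one group and does not see the other. We do the same for Bob. This gives four players, each missing one of four groups, and the number-on-forehead inequality of \cite{BNS92} applies.

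\subsection{The Matching Function}

To meet the bound, we need a function that looks random along sparse directions and can be computed in $k$ sweeps. We index the variables by walks of length $k$ in an expander. Sweep $t$ groups the variables by the $t$-th vertex of their walk, hashes each group, and applies a quartic form to each hash. Except with probability $2^{-\Omega(ku)}$, four random directions of weight about $u$ have independent hashes in some group. This is the rate that the lower bound requires.

\subsection{Extending to Nondeterministic Programs}

A nondeterministic window can constrain variables that it does not read. Suppose one window guesses and reads $m/2$ ones in a block of length $m$, and another does the same for zeros. The first window leaves half of the block unread, yet any change to that half makes the second window fail.

We therefore track the \emph{entropy} that remains after revealing the certificates of a set of windows. We reveal windows in small random batches. At a suitable scale, the remaining uncertainty is close to that of independent bits, and a counting argument shows that each batch destroys at most half of it.

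\paragraph*{What remains open.} The exponent in Theorem~\ref{thm:intro-nondet} is small: the proof gives any $c<1/900$, and we have not optimized it. We do not obtain a bound of the form $T\ge n^{1+\Omega(1)}$, or one for parity learning from random samples under unrestricted access. The function of Section~\ref{sec:tight} shows that the dependence on the norm in our criterion cannot be improved by more than constant factors in the exponent.

\subsection{Organization of the Proofs}

Section~\ref{sec:prelim} defines the model and the norm. Section~\ref{sec:four} proves the four-player lemma, and Section~\ref{sec:main} deduces the main lower bound. Section~\ref{sec:tight} constructs the matching function. Section~\ref{sec:nondet} treats nondeterminism and depends only on Section~\ref{sec:prelim}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Inputs lie in $\F_2^n$, and Boolean functions take values in $\{-1,1\}$. Logarithms have base $2$ unless written $\ln$. Let $e_i$ be the $i$-th unit vector. For $U\subseteq[n]$, let $\F_2^U$ be the span of $\{e_i:i\in U\}$, so that $x+\F_2^U$ is a subcube. For a tuple $a\in[n]^u$, let $e_a$ be the sum of the $u$ corresponding unit vectors. We write $a\subseteq U$ if every entry of $a$ lies in $U$.

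\subsection{Computational Model}

\begin{definition}[Branching programs]
A \emph{branching program} is a directed acyclic graph with a start vertex. Every sink is labeled by an output. Every other vertex queries a variable and has one outgoing edge for each answer. Its \emph{time} is the largest number of queries made on any input. It has \emph{space} $S\ge1$ if it has at most $2^S$ vertices. A \emph{randomized} program is a distribution over programs that obey the same time and space bounds.

A \emph{nondeterministic} program may also have guessing vertices, which make no query. It accepts $x$ if some path consistent with $x$ reaches a sink labeled $1$, and it computes $F$ if it accepts exactly $F^{-1}(1)$. It has time $T$ if every accepted input has such a path with at most $T$ queries.
\end{definition}

\subsection{The Sparse Gowers Norm}

Fix a set $I\subseteq[n]$ of size $N$ and an integer $u\ge1$. A \emph{sparse direction} is a random vector $d=e_a+e_{a'}$, where $a,a'\in I^u$ are independent and uniform. The next definition is the $U^4$ norm of Gowers \cite{Gow01} with sparse directions in place of uniform ones.

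\begin{definition}
Let $d_1,\dots,d_4$ be independent sparse directions, and write $d_J=\sum_{i\in J}d_i$. For $F:\F_2^n\to\{-1,1\}$ and uniform $x$, define
\[
\|F\|_{I,u}^{16}=\Ex_{x,d_1,\dots,d_4}\ \prod_{J\subseteq[4]}F(x+d_J).
\]
\end{definition}

Since $x$ is uniform, we can also write
\begin{equation}\label{eq:box}
\|F\|_{I,u}^{16}=\Ex_{x}\ \Ex_{a_i^0,a_i^1\in I^u}\ \prod_{\omega\in\{0,1\}^4}F\Big(x+\sum_{i=1}^4e_{a_i^{\omega_i}}\Big).
\end{equation}
The following standard inequality is proved by four applications of Cauchy--Schwarz.

\begin{fact}[\cite{BNS92}; see also \cite{Raz00}]\label{fact:bns}
Let $a_1,\dots,a_4$ be independent, and let $a_i^0,a_i^1$ be independent copies of $a_i$. Let $G,c_1,\dots,c_4$ be real functions of $(a_1,\dots,a_4)$, where $|c_i|\le1$ and $c_i$ does not depend on $a_i$. Then
\[
\big|\Ex[G\,c_1c_2c_3c_4]\big|^{16}\le\Ex\prod_{\omega\in\{0,1\}^4}G(a_1^{\omega_1},\dots,a_4^{\omega_4}).
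\]
\end{fact}

\begin{fact}\label{fact:collision}
Let $W\subseteq I$ have size at most $\mu N$, and let $d$ be a sparse direction. For every fixed vector $v$,
\[
\Pr[\supp(d+v)\subseteq W]\le\big(\mu+\sqrt{u/N}\big)^{2u}.
\]
In particular, $\Pr[d=v]\le(u/N)^u$.
\end{fact}

\begin{proof}
Delete the coordinates in $W$. What remains of $d$ is a sum of two independent, identically distributed vectors. By Cauchy--Schwarz its most likely value is zero, so we may assume $v=0$. Then the indices that fall outside $W$ must split into equal pairs. There are $(2j-1)!!\le j^j\le u^j$ pairings of $2j\le 2u$ indices, and each occurs with probability $N^{-j}$. The probability is thus at most $\sum_j\binom{2u}{2j}\mu^{2u-2j}(u/N)^j$.
\end{proof}

\subsection{The Inverse Function}

We use Weil's bound for rational functions \cite{MM91}: for a set $H\subseteq\F_{2^n}$ of size $t\ge1$,
\[
\Big|\sum_{z\notin H}(-1)^{\Tr\left(\sum_{h\in H}1/(z+h)\right)}\Big|\le(2t-2)2^{n/2}+1 .
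\]
Adding the $t$ omitted points gives the next fact.

\begin{fact}\label{fact:weil}
For every nonempty $H\subseteq\F_2^n$, we have $\big|\Ex_z\prod_{h\in H}\Inv(z+h)\big|\le3|H|\,2^{-n/2}$.
\end{fact}

Take $I=[n]$. By Fact~\ref{fact:collision}, four sparse directions are linearly dependent with probability at most $15(u/n)^u$. When they are independent, Fact~\ref{fact:weil} applies to their span. For $u\le n/4$ we have $(u/n)^u\ge2^{-n/2}$, and hence
\begin{equation}\label{eq:invnorm}
\|\Inv\|_{[n],u}^{16}\le15(u/n)^u+48\cdot2^{-n/2}\le64(u/n)^u .
\end{equation}

\section{The Four-Player Lemma}\label{sec:four}

The next definition records what we need to know about a player who misses many variables. The missed set may vary with the input.

\begin{definition}
A function $g:\F_2^n\to\{0,1\}$ is \emph{$\gamma$-blind} if there are sets $U(x)\subseteq I$ such that, for every $x$:
\begin{enumerate}
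\item both $g$ and $U(\cdot)$ are constant on the subcube $x+\F_2^{U(x)}$;
\item if $g(x)=1$, then $|U(x)|\ge\gamma N$.
\end{enumerate}
\end{definition}

\begin{lemma}[Four-Player Lemma]\label{lem:four}
If $g$ and $g'$ are $\gamma$-blind, then for every Boolean $F$ and every $u\ge1$,
\[
\big|\Ex_x[F(x)g(x)g'(x)]\big|\le\gamma^{-4u}\,\|F\|_{I,u}.
\]
\end{lemma}

\begin{proof}
Let $U,U'$ be the maps associated with $g,g'$. Put $w(x)=(\gamma N/|U(x)|)^{2u}$ if $g(x)=1$, and $w(x)=0$ otherwise. Then $0\le w\le1$. Define $w'$ in the same way.

We claim that for every $x$,
\begin{equation}\label{eq:reproduce}
\gamma^{2u}g(x)=\Ex_{a_1,a_2\in I^u}\Big[w(z)\,\one[a_1\subseteq U(z)]\,\one[a_2\subseteq U(z)]\Big],\qquad z=x+e_{a_1}+e_{a_2}.
\end{equation}
If $a_1,a_2\subseteq U(x)$, then $z$ lies in the subcube of $x$. If $a_1,a_2\subseteq U(z)$, then $x$ lies in the subcube of $z$. In both cases $U(z)=U(x)$ and $w(z)=w(x)$. So the expression inside the expectation always equals $w(x)\one[a_1,a_2\subseteq U(x)]$, and \eqref{eq:reproduce} follows.

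Apply \eqref{eq:reproduce} to $g$ with tuples $a_1,a_2$, and to $g'$ with independent tuples $a_3,a_4$. Set $x_0=x+\sum_{i=1}^4e_{a_i}$. This point is uniform and independent of the tuples. The points playing the role of $z$ for $g$ and $g'$ are
\[
z=x_0+e_{a_3}+e_{a_4},\qquad z'=x_0+e_{a_1}+e_{a_2}.
\]
Therefore
\[
\gamma^{4u}\Ex[Fgg']=\Ex_{x_0}\ \Ex_{a_1,\dots,a_4}\Big[F\Big(x_0+\sum_{i}e_{a_i}\Big)\,c_1c_2c_3c_4\Big],
\]
where
\begin{align*}
c_1&=w(z)\,\one[a_2\subseteq U(z)], & c_2&=\one[a_1\subseteq U(z)],\\
c_3&=w'(z')\,\one[a_4\subseteq U'(z')], & c_4&=\one[a_3\subseteq U'(z')].
\end{align*}
For fixed $x_0$, the factor $c_i$ does not depend on $a_i$. Apply Fact~\ref{fact:bns} for each $x_0$, and then Jensen's inequality. By \eqref{eq:box}, the result is at most $\|F\|_{I,u}$ in absolute value.
\end{proof}

\section{Proof of the Main Lower Bound}\label{sec:main}

\begin{theorem}\label{thm:main}
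Let $F:\F_2^n\to\{-1,1\}$, and let $I\subseteq[n]$ have size $N$. Let $k,u\ge1$ be integers with $2^{25k}S\le u\le N$. If $P$ is computed by a branching program with time $kN$ and space $S$, then
\[
\big|\Ex_x[F(x)P(x)]\big|\le2^{-S}+2^{13ku}\,\|F\|_{I,u}.
\]
\end{theorem}

By averaging, the same bound holds for randomized programs.

\subsection{Setup}

We use the following parameters.

\begin{center}
\begin{tabular}{c|l|l}
Name & Role & Value\\ \hline
$\gamma$ & fraction of $I$ missed by each player & $2^{-k-2}$\\
$r$ & number of windows & $4k^2/\gamma^2$\\
$b$ & queries per window & $\lceil kN/r\rceil$\\
$L$ & number of sampled variables & $\lceil(r+S+1)/\gamma^2\rceil$
\end{tabular}
\end{center}

Since $\gamma^{-2}\le2^{6k}$ and $r\le2^{8k}\le N$, we have $b\le2kN/r$ and
\begin{equation}\label{eq:traces}
r(S+L)\le5r^2S/\gamma^2\le2^{25k}S\le u .
\end{equation}

The \emph{window from $v$} on input $x$ is the path that starts at the vertex $v$ and follows $x$ for $b$ queries, or until it reaches a sink. The computation on $x$ consists of $r$ consecutive windows, some possibly empty. Let $Q_j(x)$ be the set of variables read in window $j$. For $A\subseteq[r]$, put
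\[
U_A(x)=I\setminus\bigcup_{j\in A}Q_j(x),\qquad \bar A=[r]\setminus A.
\]

\subsection{A Good Division Exists}

\begin{claim}\label{claim:split}
For every $x$, some $A\subseteq[r]$ satisfies $|U_A(x)|\ge3\gamma N$ and $|U_{\bar A}(x)|\ge3\gamma N$.
\end{claim}

\begin{proof}
Choose $A$ uniformly. Let $c_i$ be the number of windows that read variable $i$. Since $\sum_ic_i\le kN$, convexity gives
\[
\Ex_A\frac{|U_A(x)|}{N}=\frac1N\sum_{i\in I}2^{-c_i}\ge2^{-k}=4\gamma .
\]
Moving one window into or out of $A$ changes $|U_A(x)|/N$ by at most $2k/r$. By the Efron--Stein inequality, the variance is at most $\frac r4(2k/r)^2=\gamma^2/4$. Chebyshev's inequality gives $\Pr[|U_A(x)|<3\gamma N]\le1/4$. The same holds for $\bar A$.
\end{proof}

\subsection{Selecting the Division}

The good division depends on the whole computation. Conditioning directly on its value would destroy the product form needed in Lemma~\ref{lem:four}. We instead choose it from short reports made separately by the windows.

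Sample $i_1,\dots,i_L\in I$ independently and uniformly. Call $x$ \emph{typical} if, for every $A\subseteq[r]$, the fraction of samples in $U_A(x)$ is within $\gamma$ of $|U_A(x)|/N$. By Hoeffding's inequality, each $x$ fails to be typical with probability at most $2^{r+1}\exp(-2\gamma^2L)\le2^{-S}$. Fix a sample for which all but a $2^{-S}$ fraction of inputs are typical.

The \emph{trace} of $x$ lists, for each window $j$, its last vertex $v_j$ and its \emph{report} $\{l\in[L]:i_l\in Q_j(x)\}$. By \eqref{eq:traces}, there are at most $2^{u}$ traces. A trace $\tau$ determines the fraction of samples in $U_A(x)$ for every $A$. Let $A(\tau)$ be the first $A$, in some fixed order, for which this fraction is at least $2\gamma$ for both $A$ and $\bar A$. If there is no such set, let $A(\tau)=\emptyset$.

For a typical $x$ with trace $\tau$, Claim~\ref{claim:split} shows that such a set exists. Typicality then gives
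\begin{equation}\label{eq:typical}
|U_{A(\tau)}(x)|\ge\gamma N\qquad\text{and}\qquad|U_{\overline{A(\tau)}}(x)|\ge\gamma N .
\end{equation}

\subsection{Wrap-up}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a trace $\tau$ with vertices $v_1,\dots,v_r$, and let $v_0$ be the start vertex. On an \emph{arbitrary} input $x$, run window $j$ from $v_{j-1}$. Say that it \emph{agrees} if its last vertex and its report are those listed in $\tau$. By induction on $j$, the input has trace $\tau$ exactly when all windows agree.

For $B\subseteq[r]$, let $U^\tau_B(x)$ consist of the variables in $I$ that are not read by the runs with $j\in B$. Let $g^\tau_B(x)$ indicate that all these runs agree and that $|U^\tau_B(x)|\ge\gamma N$. Changing variables in $U_B^\tau(x)$ does not change any of these runs. Hence $g_B^\tau$ is $\gamma$-blind.

The product $g^\tau_{A(\tau)}\,g^\tau_{\overline{A(\tau)}}$ indicates a set of inputs with trace $\tau$. These sets are disjoint, and $P$ is constant on each. By \eqref{eq:typical}, they cover all typical inputs. Applying Lemma~\ref{lem:four} to each of them gives
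\[
|\Ex[FP]|\le2^{-S}+2^{u}\gamma^{-4u}\|F\|_{I,u}\le2^{-S}+2^{13ku}\|F\|_{I,u}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:inv}
Let $k=\lfloor\frac1{1000}\log(n/S)\rfloor\ge1$. A randomized branching program with time $kn$ and space $S$ agrees with $\Inv$ on a uniform input with probability at most $\frac12+2^{-S}$.
\end{corollary}

\begin{proof}
Take $I=[n]$ and $u=\lceil\sqrt{nS}\rceil$. Then $u\ge2^{25k}S$ and $u/n\le2^{-499k}$. By \eqref{eq:invnorm}, $\|\Inv\|_{[n],u}\le2^{1-31ku}$. Theorem~\ref{thm:main} bounds the correlation by $2^{-S}+2^{1-18ku}\le2\cdot2^{-S}$.
\end{proof}

\section{A Function with a Matching Algorithm}\label{sec:tight}

Our construction combines expander walks \cite{AKS87} with local parity checks in the style of Tanner \cite{Tan81}. In a related spirit, Cook and Moshkovitz \cite{CM24} use condensers to encode good codes in small time and space.

\subsection{Setup}

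We need the following standard expanders. There is a constant $D$, a power of $4$, such that for every power $m$ of $4$ one can construct in polynomial time a $D$-regular multigraph on $m$ vertices whose nontrivial normalized eigenvalues have absolute value at most $1/240$. A fixed even power of the Margulis--Gabber--Galil graphs has this property \cite[Section~8]{HLW06}.

Let $k\ge k_0$, where $k_0$ is a sufficiently large power of two. Put
\[
N=mD^k,\qquad \eta=10^{-4},\qquad u=10^5m,\qquad \Delta=240\cdot10^5 .
\]

\paragraph*{Buckets.} There is one variable $x_w$ for each of the $N$ walks $w$ of length $k$, where a walk is given by its start vertex and its edges. Let $I$ index these variables. For $t\in[k]$ and a vertex $v$, the \emph{bucket} $(t,v)$ consists of the walks that are at $v$ after $t$ steps. For each $t$, the $m$ buckets partition $I$ into sets of size $D^k$.

\paragraph*{Syndromes.} Within each bucket $B$, give the walks distinct nonzero labels $\alpha_w$ in the field of size $2D^k$. Define the $\F_2$-linear map
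\[
\sigma_B(x)=\Big(\sum_{w\in B}x_w\alpha_w^{\,j}\Big)_{j=1}^{\Delta}\in\F_2^{s},\qquad s=\Delta\log(2D^k)=O(k).
\]
By the Vandermonde determinant, $\sigma_B(x)\ne0$ whenever $x$ has between $1$ and $\Delta$ ones in $B$.

\paragraph*{The function.} Add a variable $y_{B,K}$ for each bucket $B$ and each four-element set $K\subseteq[s]$. There are $km\binom s4\le N$ such variables. We pad them with unused ones, so that the input length is $2N$. Define $F_{m,k}=(-1)^{f}$, where
\[
f(x,y)=\sum_B\sum_{K}y_{B,K}\prod_{i\in K}\sigma_B(x)_i \pmod 2 .
\]

\subsection{The Norm Is Small}

\begin{lemma}\label{lem:walknorm}
$\|F_{m,k}\|_{I,u}^{16}\le2^{-\eta ku}$.
\end{lemma}

\begin{proof}
The fourfold derivative of a product of four linear forms is the permanent of the $4\times4$ matrix of their values on the directions. Over $\F_2$ this is the determinant. Thus $\sum_{J\subseteq[4]}f(x+d_J,y)$ is a linear form in $y$, whose coefficients are the $4\times4$ minors of the matrices $(\sigma_B(d_1),\dots,\sigma_B(d_4))$. Averaging over $y$ gives
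\[
\|F_{m,k}\|_{I,u}^{16}=\Pr\big[\sigma_B(d_1),\dots,\sigma_B(d_4)\text{ are linearly dependent for every }B\big].
\]

Suppose this event occurs. Then some nonempty $J\subseteq[4]$ has $\sigma_B(d_J)=0$ for at least $km/15$ buckets. The vector $d_J$ has weight at most $8u$, so at most $8uk/\Delta=km/30$ buckets contain more than $\Delta$ of its ones. Hence $d_J$ vanishes identically on at least $km/30$ buckets.

Fix a family of at least $km/30$ buckets, and let $W$ be the set of walks that lie in none of them. Let $M$ be the transition matrix of the expander. Let $\Pi_t$ be the coordinate projection onto the vertices $v$ for which $(t,v)$ is not in the family. For at least $k/60$ values of $t$, this projection removes at least $m/60$ vertices. Writing $M$ as the averaging operator plus an error of norm at most $1/240$, we get for these $t$ that
\[
\|\Pi_tM\|\le\sqrt{59/60}+1/240\le1-1/240 .
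\]
The other factors have norm at most $1$. With $\phi$ the constant unit vector,
\[
|W|/N=\langle\phi,\ \Pi_kM\cdots\Pi_1M\phi\rangle\le(1-1/240)^{k/60}\le2^{-\eta k}.
\]

For large $k_0$ we also have $\sqrt{u/N}\le2^{-\eta k}$. Condition on all but one summand of $d_J$ and apply Fact~\ref{fact:collision}. This gives $\Pr[\supp(d_J)\subseteq W]\le2^{2u-2\eta ku}$. There are $15$ choices of $J$ and at most $2^{km}=2^{\eta ku/10}$ families. For large $k_0$, the union bound is at most $2^{-\eta ku}$.
\end{proof}

\begin{corollary}\label{cor:hierarchy}
The function $F_{m,k}$ has an oblivious branching program with time $(k+1)N$ and space $O(\log N)$. Let $k'=\lfloor\eta k/300\rfloor$. Every randomized program with time $k'N$ and space $S\le N/(2D)^k$ agrees with $F_{m,k}$ on a uniform input with probability at most $\frac12+2^{-S}$.
\end{corollary}

\begin{proof}
For the upper bound, process the buckets one at a time. Read the bucket to compute its syndrome, then read its $y$-variables and update the sum. Apart from the step number, this stores $s+1=O(\log N)$ bits.

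For the lower bound, we have $k'\ge1$ and $2^{25k'}S\le2^kS\le m\le u\le N$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:walknorm}, the correlation is at most
\[
2^{-S}+2^{13k'u-\eta ku/16}\le2^{-S}+2^{-u}\le2\cdot2^{-S}.\qedhere
\]
\end{proof}

\subsection{One Function for Every Space Bound}

Let $n_0$ be the largest power of $4$ with $4n_0\le n$. An input to the function $\Walk$ contains $2n_0$ data bits and the binary representation of a number $k\le\log n$. The remaining bits are ignored.

Call $k$ \emph{valid} if it is a power of two with $k\ge k_0$ and $(4D)^k\le n_0$. For valid $k$, put $N=n_0/4^k$ and $m=N/D^k$, and cut the data into $4^k$ blocks of length $2N$. The value of $\Walk$ is the product of $F_{m,k}$ over the blocks. For other $k$, the value is $1$. This function is computable in polynomial time.

\begin{theorem}\label{thm:tight}
There is a constant $C$ such that the following holds for large $n$ and all $C\log n\le S\le n/2$. The function $\Walk$ has a deterministic branching program with space $S$ and time $O(n\log(n/S))$. Every randomized program for it with space $S$ and error at most $1/3$ has time $\Omega(n\log(n/S))$.
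\end{theorem}

\begin{proof}
\emph{Upper bound.} Read $k$. If $2N\le S/2$, store and evaluate the blocks one at a time. This takes $2n_0$ queries and $2^{S/2}n^{O(1)}$ vertices. Otherwise $4^k\le n/S$. We then run the program of Corollary~\ref{cor:hierarchy} on each block, using $(k+1)n_0=O(n\log(n/S))$ queries and $n^{O(1)}$ vertices.

\emph{Lower bound.} First suppose that $n/S$ exceeds a large constant. Let $k$ be the largest power of two with $(8D)^k\le n_0/(3S)$. It is valid, and $k=\Theta(\log(n/S))$. Fix this $k$, choose the data uniformly, and suppose that $T\le k'n_0/10$.

Some block receives at most $k'N/10$ queries in expectation. Add a counter that halts the program before it makes more than $k'N$ queries to this block. By Markov's inequality, the success probability remains at least $2/3-1/10$. Now fix the randomness and the other blocks so as to preserve it, and negate the output if necessary. The result is a program for $F_{m,k}$ with time $k'N$ and space $3S\le N/(2D)^k$. This contradicts Corollary~\ref{cor:hierarchy}.

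If $n/S$ is bounded by that constant, it suffices to show $T=\Omega(n)$. Take $k=k_0$, so that there are $\Omega(n)$ buckets in total. Each $\sigma_B$ has rank at least $4$, so for uniform $x$ it has four ones with probability at least $1/16$. Some setting of the $x$-variables therefore turns $\Walk$ into a parity of $\Omega(n)$ of the $y$-variables. Such a parity requires $\Omega(n)$ queries.
\end{proof}

\section{Lower Bound for Nondeterministic Programs}\label{sec:nondet}

\begin{theorem}\label{thm:nondet}
For every sufficiently large integer $k$, a nondeterministic branching program for $\Inv$ with time $kn$ has space $S\ge n\cdot2^{-2000k^{900}}$.
\end{theorem}

\subsection{Setup}

The parameters of this section are independent of the earlier ones:
\[
\ell=k^{300},\quad\gamma=2^{-\ell},\quad r=\ell^4,\quad R=rS+1,\quad m_0=\lceil4R/\gamma\rceil,\quad m_1=2^{1000\ell^3}m_0 .
\]
Suppose that the theorem fails. Then $n>2^{2000\ell^3}S\ge40\ell m_1$.

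\paragraph*{Windows and terms.} The program accepts exactly half of the inputs. For each of them, choose an accepting path and cut it into $r$ windows of at most $2kn/r$ queries. Fix the most common sequence $v_0,\dots,v_r$ of boundary vertices.

A consistent path from $v_{j-1}$ to $v_j$ with at most $2kn/r$ queries defines a subcube, which we call a \emph{term} of window $j$. Let $E_j$ be the union of these terms, and let $E=\bigcap_jE_j$. Then $E$ has density at least $2^{-R}$, and $\Inv=1$ on $E$.

Order the terms of each window. For $z\in E$, let $\pi_j(z)$ be the first term of window $j$ that contains $z$, and let $Q_j(z)$ be the set of variables that it fixes. Put $c_i(z)=|\{j:i\in Q_j(z)\}|$, so that $\sum_ic_i(z)\le2kn$.

\paragraph*{Probability space.} Independently choose a uniform $Z\in E$, a uniform ordering $i_1,\dots,i_n$ of the variables, and an exponential arrival time of mean $1$ for each window. Let $V_m=\{i_1,\dots,i_m\}$, and let $B_s$ be the set of windows that have arrived by time $s$. Let $\cF_{s,m}$ consist of the ordering, the set $B_s$, the bits of $Z$ outside $V_m$, and the terms $\pi_j(Z)$ for $j\in B_s$.

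Write $p_i=\Pr[Z_i=1\mid\cF_{s,m}]$, and let $\hb$ be the binary entropy function. Define
\begin{align*}
H_s(m)&=H(Z\mid\cF_{s,m}), & h_s(m)&=\Ex[\hb(p_{i_1})],\\
\beta_s(m)&=\Ex[2\min(p_{i_1},1-p_{i_1})], & D_s(m)&=m\,h_s(m)-H_s(m).
\end{align*}
By symmetry, $i_1$ may be replaced by any of $i_1,\dots,i_m$. So $D_s(m)\ge0$ is the expected relative entropy between the conditional law of $Z_{V_m}$ and the product of its marginals. The chain rule and concavity give
\begin{equation}\label{eq:chain}
H_s(m)-H_s(m-1)=h_s(m)\qquad\text{and}\qquad h_s(m)\le\hb(\beta_s(m)/2).
\end{equation}

We examine the process at the times
\[
s_0=0,\qquad s_1=\frac1{200k},\qquad s_{t+1}=s_t\Big(1+\frac1{100(t+1)}\Big)\quad(t\ge1).
\]
Since $1+\frac1{100j}\ge(1+\frac1j)^{1/100}$, we have $s_{\ell-1}\ge s_1(\ell/2)^{1/100}\ge k$.

\subsection{Choosing the Scale}

The first lemma is a multiplicative form of the pinning argument of Montanari \cite{Mon08} and Raghavendra and Tan \cite{RT12}.

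\begin{lemma}\label{lem:scale}
There is an $m\in[m_0,m_1]$ such that, for every $0\le t<\ell$,
\[
\beta_{s_t}(m)\ge\gamma\quad\Longrightarrow\quad D_{s_t}(m)\le0.01\,m\,\beta_{s_t}(m).
\]
\end{lemma}

\begin{proof}
Fix $t$, drop the subscript $s_t$, and put $\rho(m)=\gamma+H(m)/m\in[\gamma,2]$. By \eqref{eq:chain},
\[
\rho(m)-\rho(m-1)=\frac{D(m)}{m(m-1)}\ge0 .
\]
Suppose that the implication fails at $m$. Then this increment is at least $0.01\beta(m)/m$. Since $\beta(m)\ge2^{-\ell}$, we also have $H(m)/m\le h(m)\le\hb(\beta(m)/2)\le\ell\beta(m)$. Thus $\rho(m)\le(\ell+1)\beta(m)$, and
\[
\ln\rho(m)-\ln\rho(m-1)\ge\frac1{100(\ell+1)m}.
\]
The total increase of $\ln\rho$ is at most $\ell+1$. So the sum of $1/m$ over the failing values is at most $100(\ell+1)^2$. Over all $t$, this sum is at most $400\ell^3$, which is less than $\ln(m_1/m_0)\le\sum_{m=m_0}^{m_1}1/m$.
\end{proof}

Fix this $m$ and omit it from the notation.

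\subsection{Finding a Nearly Uniform Subcube}

\begin{lemma}\label{lem:balance}
For every $s$, one can sample a set $U\subseteq V_m$ from $Z$, $\cF_s$ and fresh randomness so that the following holds. Writing $W=(U,Z_{V_m\setminus U})$,
\[
\Ex|U|=m\beta_s\qquad\text{and}\qquad H(Z\mid\cF_s,W)\ge m\beta_s-D_s .
\]
Moreover, $U\cap Q_j(Z)=\emptyset$ for all $j\in B_s$.
\end{lemma}

\begin{proof}
Condition on $\cF_s$. Given $Z$, put each $i\in V_m$ into $U$ independently. The probability is $\min(p_i,1-p_i)/p_i$ if $Z_i=1$, and $\min(p_i,1-p_i)/(1-p_i)$ if $Z_i=0$. Then $i$ lies in $U$ with probability $2\min(p_i,1-p_i)$. A variable fixed by a revealed term has $p_i\in\{0,1\}$, so it never enters $U$.

Let $\nu$ be the conditional law of $Z_{V_m}$, and let $\nu^*$ be the product of its marginals. Apply the same sampling rule under both laws. The relative entropy between the two joint laws of $(Z,W)$ is $\mathrm{KL}(\nu\|\nu^*)$. Under $\nu^*$, the bits $Z_U$ are uniform given $W$. The chain rule therefore gives
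\[
\Ex_\nu|U|-H_\nu(Z\mid W)\le\mathrm{KL}(\nu\|\nu^*).
\]
Average over $\cF_s$.
\end{proof}

\subsection{Uncertainty Decays Slowly}

\begin{lemma}\label{lem:decay}
For $0\le t<\ell$, we have $\beta_{s_t}\ge2^{-t-1}$.
\end{lemma}

\begin{proof}
Since $H(Z)\ge n-R$, we have $h_0\ge1-R/m>\hb(1/4)$. By \eqref{eq:chain}, $\beta_0\ge1/2$.

Assume the bound for some $t<\ell-1$. Write $s=s_t$, $s'=s_{t+1}$ and $\beta=\beta_s$. Take $U,W$ from Lemma~\ref{lem:balance}. By Lemma~\ref{lem:scale}, $H(Z\mid\cF_s,W)\ge0.99m\beta$. Let $Q$ be the union of the sets $Q_j(Z)$ over $j\in B_{s'}\setminus B_s$.

\emph{The new windows read little of $U$.} Given $Z,\cF_s,W$, each window outside $B_s$ arrives by time $s'$ with probability at most $s'-s$. Hence
\[
\Ex|U\cap Q|\le(s'-s)\Ex\sum_{i\in U}c_i(Z).
\]
If $t=0$, the last expectation is at most $2km\le4km\beta$.

If $t\ge1$, put $\theta=(t+1)/s$. Variables with $c_i(Z)\le\theta$ contribute at most $\theta m\beta$. Given $Z$ and the ordering, a variable lies in $U$ with probability at most $\exp(-sc_i(Z))$, because none of its windows may have arrived. For $c>\theta$ we have $c\exp(-sc)\le\theta\exp(-t-1)\le\theta\beta$. So the other variables also contribute at most $\theta m\beta$.

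In both cases, the choice of $s'$ gives $\Ex|U\cap Q|\le0.02m\beta$.

\emph{Their terms are cheap to describe.} Let $W'$ list a symbol for each $i\in U$, namely $Z_i$ if $i\in Q$ and $*$ otherwise. By subadditivity and concavity,
\[
H(W'\mid\cF_s,W,B_{s'})\le(\hb(0.02)+0.02)\,m\beta\le0.17m\beta .
\]
Let $\cG=(\cF_s,W,B_{s'},W')$. Given $\cF_s$, the set $B_{s'}$ is independent of $(Z,W)$. Thus $H(Z\mid\cG)\ge0.82m\beta$.

We claim that $\cG$ determines $\cF_{s'}$. It determines the subcube $Z+\F_2^{U\setminus Q}$. For a new window $j$, the term $\pi_j(Z)$ contains this subcube. No earlier term does, since no earlier term contains $Z$. So $\pi_j(Z)$ is the first term that contains the subcube. This decoding step follows Razborov's proof of the switching lemma \cite{Rzb95}.

\emph{Half of the uncertainty survives.} Let $p_i'=\Pr[Z_i=1\mid\cG]$. By subadditivity,
\[
\Ex\sum_{i\in U}\hb(p'_i)\ge0.82\Ex|U|>\hb(1/4)\Ex|U| .
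\]
Concavity of $\hb$ gives $\Ex\sum_{i\in U}2\min(p_i',1-p_i')\ge m\beta/2$. The function $\min(p,1-p)$ is also concave, and $\cF_{s'}$ is determined by $\cG$. Jensen's inequality now gives $m\beta_{s'}\ge m\beta/2$.
\end{proof}

\subsection{A Moment Bound}

The next lemma is the only further property of $\Inv$ that we need.

\begin{lemma}\label{lem:moment}
Let $\ell$ be large, and let $U\subseteq[n]$ have size $u$ with $\ell\le u\le n/(40\ell)$. Let $Y$ be a union of cosets of $\F_2^U$ with density at least $2^{-2\ell u}$. Let $G$ be a union of subcubes, each fixing at most $n/(800\ell)$ variables. Suppose that $|G\cap(y+\F_2^U)|\ge2^{0.9u}$ for every $y\in Y$. Then $\Inv$ takes the value $-1$ on $G\cap Y$.
\end{lemma}

\begin{proof}
Suppose not. Put $q=10\ell$ and $v=20\ell u\le n/2$. Choose a uniform $V\subseteq[n]$ of size $v$, and define
\[
g(x)=\one[x+\F_2^V\subseteq G],\qquad\varphi(y)=\Ex_{h\in\F_2^U}\big[\Inv(y+h)\,g(y+h)\big].
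\]
We bound $\Ex_{V,y}[\varphi(y)^{2q}]$ in two ways.

For $x\in G$, the set $V$ avoids the fixed variables of a given subcube through $x$ with probability at least $(1-\frac1{400\ell})^v\ge2^{-0.1u}$. For $y\in Y$, every nonzero summand of $\varphi(y)$ equals $1$. So $\Ex_V\varphi(y)\ge2^{-0.2u}$, and Jensen's inequality gives
\[
\Ex_{V,y}[\varphi(y)^{2q}]\ge2^{-2\ell u}\cdot2^{-0.4uq}=2^{-6\ell u}.
\]

Now fix $V$ and expand the power using independent $h_1,\dots,h_{2q}\in\F_2^U$. Let $H$ be the set of vectors that occur an odd number of times. Counting pairings gives $\Pr[H=\emptyset]\le q^q2^{-uq}$.

Suppose that $H\ne\emptyset$, and put $\Phi(y)=\prod_{h\in H}\Inv(y+h)$. The product $\prod_ig(y+h_i)$ is bounded by $1$ and invariant under $\F_2^V$. By Cauchy--Schwarz,
\[
\Big|\Ex_y\Big[\Phi(y)\prod_ig(y+h_i)\Big]\Big|^2\le\Ex_{d\in\F_2^V}\Ex_y[\Phi(y)\Phi(y+d)].
\]
At most $2q$ vectors $d$ satisfy $H+d=H$. For the others, apply Fact~\ref{fact:weil} to the symmetric difference of $H$ and $H+d$. The right side is then at most $2q\,2^{-v}+12q\,2^{-n/2}\le14q\,2^{-v}$. Altogether,
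\[
\Ex_y[\varphi(y)^{2q}]\le\big(q^q+\sqrt{14q}\big)\,2^{-10\ell u}<2^{-6\ell u},
\]
where the last step uses $u\ge\ell$. This contradicts the lower bound.
\end{proof}

\subsection{Concluding the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:nondet}]
Take $s=s_{\ell-1}\ge k$, and sample $U$ by Lemma~\ref{lem:balance}. Let $A=[r]\setminus B_s$ and $X=E\cap(Z+\F_2^U)$. The pair $(\cF_s,W)$ determines $X$, and $Z\in X$. Lemmas~\ref{lem:scale}, \ref{lem:balance} and~\ref{lem:decay} give
\[
\Ex|U|\ge\gamma m\qquad\text{and}\qquad\Ex[\log|X|]\ge0.99\Ex|U| .
\]
For large $k$, we also have $\Pr[|A|\ge\ell^2]\le(r\exp(-k))^{\ell^2}\le\gamma/4$.

Consider the three events
\[
\log|X|<0.9|U|,\qquad|U|<\gamma m/4,\qquad|A|\ge\ell^2 .
\]
They account for at most $\frac1{10}$, $\frac14$ and $\frac14$ of $\Ex|U|$, respectively. Since $|U|\le m$, with probability at least $0.4\gamma$ none of them occurs.

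Fix an ordering and a set $A$ that preserve this probability. Then fix the most likely size $u\ge\gamma m/4\ge R$, and the most likely set $U\subseteq V_m$ of that size. Call $z\in E$ \emph{good} if
\[
|E\cap(z+\F_2^U)|\ge2^{0.9u}\qquad\text{and}\qquad Q_j(z)\cap U=\emptyset\ \text{ for all }j\notin A .
\]
Since $m\le2^{\ell+2}u$, we have $\binom mu\le2^{(\ell+4)u}$. The density of good points in $\F_2^n$ is therefore at least
\[
2^{-R}\cdot\frac{0.4\gamma}{m\binom mu}\ge2^{-2\ell u}.
\]

Let $Y$ be the union of the cosets $z+\F_2^U$ over good $z$. Then $Y\subseteq E_j$ for every $j\notin A$. Let $G=\bigcap_{j\in A}E_j$. It contains $E$, and it is a union of subcubes that each fix at most $\ell^2\cdot2kn/r\le n/(800\ell)$ variables. Also, $\ell\le u\le m_1\le n/(40\ell)$. By Lemma~\ref{lem:moment}, $\Inv$ takes the value $-1$ on $G\cap Y$. But $G\cap Y\subseteq E$, a contradiction.
\end{proof}

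\end{document}
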